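# SHARP LOWER BOUNDS FOR ERROR PROPAGATION IN THE ABS CLASS IN THE FROBENIUS NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** ABS methods for real linear systems of order $n\ge3$ are examined in Broyden's model, where one iterate is perturbed and all else is exact. If the squared Frobenius norms of the error matrices exceed their optimal values by at most $\eta^2$, then the scaled system, with its equations weighted in the best way, has condition number at most $\exp(\eta\sqrt{2+2\ln n})$. For fixed $\eta$ and $n\to\infty$ this is attained within a factor $1+o(1)$. For every $\eta\ge0$ the largest possible value is $(1+\eta)n^\alpha$ within a fixed power of $\ln n$, where $0\le\alpha<1$ and $\alpha\tan(\pi\alpha/2)=\pi\eta^2/\ln n$.

*Key words and phrases:* ABS methods, nearly optimal stability, oblique projectors, optimal scaling.

## 1. Introduction

Consider the system $A^Tx=b$ with a nonsingular $A\in\mathbb R^{n\times n}$. A method of the scaled ABS class (Abaffy *et al.* (1984), Abaffy and Spedicato (1989)) uses nonsingular matrices $V=[v_1,\ldots,v_n]$ and $P=[p_1,\ldots,p_n]$ for which $V^TA^TP$ is lower triangular. From any $x_0$ it reaches the solution by the steps

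$$x_k=x_{k-1}-\frac{v_k^T(A^Tx_{k-1}-b)}{v_k^TA^Tp_k}\,p_k\qquad(k=1,\ldots,n).\tag{1.1}$$

These are the conjugate direction methods of Stewart (1973).

In the model of Broyden (1985) an error $\epsilon$ is added to one iterate $x_k$, while the directions and all other operations are exact. Galantai (1991) showed that $x_n$ then changes by $Q_{n,k+1}\epsilon$, where

$$Q_{n,k+1}=B^{-T}E_kB^T,\qquad B=AV,\qquad E_k=\operatorname{diag}(I_k,0).\tag{1.2}$$

He deduced that $\|Q_{n,k+1}\|_2\le\kappa(A)\kappa(V)$, where $\kappa$ is the spectral condition number. Rescaling the columns of $V$ does not change (1.2), so the right-hand side may be replaced by

$$\kappa_*(B)=\min\{\kappa(BD):D\text{ positive diagonal}\}.$$

He also showed that $\|Q_{n,k+1}\|_F^2\ge k$, with equality for all $k$ exactly when $B^TB$ is diagonal, that is, when $\kappa_*(B)=1$. This is Broyden's optimality criterion.

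We ask for the converse of the upper bound: how much error growth does a given $\kappa_*$ force? Define the *excess* of the method by

$$\operatorname{exc}(B)=\max_{0\le k\le n}\left(\|Q_{n,k+1}\|_F^2-k\right).$$

If $\epsilon$ has mean zero and covariance $I$, this is the largest amount by which the final mean square error exceeds that of an optimal method. The best possible converse is described by

$$M_n(\eta)=\sup\{\kappa_*(B):\operatorname{exc}(B)\le\eta^2\},$$

and the optimality criterion says that $M_n(0)=1$.

The closest earlier results concern $K=\max_k\|Q_{n,k+1}\|_2$, the basis constant of the columns of $B$. Bounds on conditioning in terms of $K$ go back to McCarthy and Schwartz (1965) and Gurarii and Gurarii (1971); see also Nikolski (2014). Corollary 2.3 of Gantumur (2026) gives $\kappa_*\le4Kn^\sigma$ with $\sigma=\log_2(1+\sqrt{1-K^{-2}})$. Since $K^2\le1+\operatorname{exc}(B)$, such results bound $M_n(\eta)$ by a power of $n$. When only $K$ is bounded, power growth does occur (Spijker *et al.* (2003), Garrigós and Wojtaszczyk (2014)). For stationary sequences, square summability of the canonical correlations between past and future corresponds to an $H^{1/2}$ condition on the logarithm of the spectral density (Ibragimov and Rozanov (1978)). This suggests growth of order $\sqrt{\ln n}$ for $\ln\kappa_*$, as in the inequality of Brezis and Gallouet (1980). Here $B^TB$ is an arbitrary positive definite matrix.

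For $n\ge3$ we prove that

$$M_n(\eta)\le\exp\left(\eta\sqrt{2+2\ln n}\right),\tag{1.3}$$

and that for fixed $\eta$ the ratio of the two sides tends to $1$ as $n\to\infty$. Arbitrary values of $\eta$ are governed by the function

$$\tau(\alpha)=\frac\alpha\pi\tan\frac{\pi\alpha}2\qquad(0\le\alpha<1).$$

We show that, with an absolute constant $C$,

$$(\ln n)^{-C}\le\frac{M_n(\eta)}{(1+\eta)n^\alpha}\le(\ln n)^C,\qquad\text{where }\ \tau(\alpha)\ln n=\eta^2.\tag{1.4}$$

In particular, for fixed $\alpha\in(0,1)$, the least excess of a method with $\kappa_*\ge n^\alpha$ is $(\tau(\alpha)+o(1))\ln n$.

## 2. Analysis of the nearly optimal methods

Throughout, $n\ge3$, $R=\ln n$ and $\psi(u)=\cosh u-1$. Constants, including those in $O(\cdot)$, are absolute unless a dependence is indicated. Since $R\ge\ln3>1$, every constant is $O(\ln R)$.

Both $\operatorname{exc}(B)$ and $\kappa_*(B)$ depend only on $G=B^TB$, and $\kappa_*^2=\min_D\kappa(DGD)$. Every real positive definite $G$ occurs, for instance with $V=I$, $A=G^{1/2}$ and $P=A^{-T}$. We write $g_{ij}$ and $g^{ij}$ for the entries of $G$ and $G^{-1}$, and $G_S$ for the principal submatrix with index set $S$. For a complex diagonal matrix $Z=\operatorname{diag}(z_i)$ let

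$$q_G(Z)=\operatorname{tr}(Z^*GZG^{-1})-\operatorname{tr}(Z^*Z)=\sum_{i,j}\bar z_iz_j(g_{ij}g^{ij}-\delta_{ij}).\tag{2.1}$$

By (1.2) the excess equals $\max_kq_G(E_k)$. It is clear from (2.1) that $q_G(I)=0$, and that $q_G=q_{G^{-1}}=q_{DGD}$ for real nonsingular diagonal $D$. The nonnegativity of $q_G$ in the next lemma is due to Fiedler (1961).

**LEMMA 2.1.** (a) *Let $G$ have real orthonormal eigenvectors $y_a$ with eigenvalues $e^{u_a}$. For real diagonal $Z$,*

$$q_G(Z)=\sum_{a,b}\psi(u_a-u_b)\,(y_a^TZy_b)^2.\tag{2.2}$$

*The Hermitian form $q_G$ is positive semidefinite. If the excess is at most $\eta^2$, then $g_{ii}g^{ii}\le1+4\eta^2$ for all $i$.*

(b) *Let vectors $b_1,\ldots,b_n$ of a Hilbert space have Gram matrix $G$. Let $Q$ be a bounded operator with $Qb_j=b_j$ for $j\le k$ and $Qb_j=0$ for $j>k$. Then $q_G(E_k)\le\frac12\|Q-Q^*\|_F^2$, with equality if the $b_j$ span the space.*

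(c) *If $S=\{i_1<\cdots<i_N\}$, then $q_{G_S}(E_k)\le q_G(E_{i_k})$ for $1\le k\le N$.*

PROOF. (a) We have $\operatorname{tr}(ZGZG^{-1})=\sum e^{u_a-u_b}(y_a^TZy_b)^2$, and symmetrizing in $a,b$ gives (2.2). The matrix of the form (2.1) is real and symmetric, so the form is nonnegative for complex $Z$ too. The triangle inequality for $\sqrt{q_G}$ gives $g_{ii}g^{ii}-1=q_G(E_i-E_{i-1})\le4\eta^2$.

(b) If the $b_j$ span the space, then $\|Q\|_F^2=\operatorname{tr}(E_kGE_kG^{-1})$ and $\operatorname{tr}Q^2=k$, which gives equality. In general their span is invariant under $Q$. If $Q_0$ is the restriction of $Q$ to it, then $Q_0-Q_0^*$ is a compression of $Q-Q^*$.

(c) Apply (b) to the columns of $B$ indexed by $S$, with $Q=BE_{i_k}B^{-1}$. ∎

The first part of the following lemma is a known optimality condition for diagonal scaling (see Shapiro (1982)). We include the short proof.

**LEMMA 2.2.** (a) *Suppose that $\kappa(G)=\kappa_*^2$. Then there are real positive semidefinite matrices $X,Y$ of trace one, with the same diagonal, such that $GX=\lambda_{\max}X$ and $GY=\lambda_{\min}Y$.*

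(b) *For every $G$ and all nonzero real vectors $x,y$,*

$$\kappa_*^2\ge\frac{(\sum_i|x_iy_i|)^2}{(x^TG^{-1}x)(y^TGy)}.\tag{2.3}$$

PROOF. (a) The diagonals of the positive semidefinite trace-one matrices supported on the top eigenspace form a compact convex set. The same holds for the bottom eigenspace. Suppose that the two sets are disjoint. Separating them and adding a multiple of $I$, we obtain a real diagonal $Z$ with $x^TZx<0<y^TZy$ for all unit top eigenvectors $x$ and all unit bottom eigenvectors $y$. At $t=0$ the extreme eigenvalues of $e^{tZ}Ge^{tZ}$ have the right derivatives $2\lambda_{\max}\max x^TZx<0$ and $2\lambda_{\min}\min y^TZy>0$. This contradicts the minimality of $\kappa(G)$.

(b) Rayleigh quotients give
$$\lambda_{\max}(DGD)\ge\frac{\|Dx\|^2}{x^TG^{-1}x},\qquad\lambda_{\min}(DGD)\le\frac{y^TGy}{\|D^{-1}y\|^2}.$$
Moreover $\|Dx\|\,\|D^{-1}y\|\ge\sum|x_iy_i|$. ∎

We now prove (1.3). Let the excess be at most $\eta^2$. The minimum defining $\kappa_*$ is attained because $\kappa(BD)\ge\kappa(D)/\kappa(B)$, so we may assume $\kappa(G)=\kappa_*^2$. Put $L=\ln G$. From (2.2) and $\psi(u)\ge u^2/2$ we obtain

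$$\eta^2\ge\tfrac12\|LE_k-E_kL\|_F^2=\sum_{i\le k<j}L_{ij}^2.\tag{2.4}$$

Take $X,Y$ from Lemma 2.2 and let $d_1,\ldots,d_n$ be their common diagonal. Divide $[0,1]$ into consecutive intervals $I_i$ of lengths $d_i$, with midpoints $t_i$. Multiplying (2.4) by $t_{k+1}-t_k$ and summing over $1\le k<n$ gives

$$\sum_{i<j}(t_j-t_i)L_{ij}^2\le\eta^2.\tag{2.5}$$

If $d_i=0$, the $i$-th rows of $X$ and $Y$ vanish, and we omit such indices from now on. Define

$$\phi_{ij}=1/|t_i-t_j|\quad(i\ne j),\qquad\phi_{ii}=2/d_i.$$

The matrix $(\phi_{ij})$ is positive semidefinite, by an argument of Onsager (1939). Indeed, the balls in $\mathbb R^3$ with centres $(t_i,0,0)$ and radii $d_i/2$ have disjoint interiors. By Newton's theorem, $\phi_{ij}$ is the integral of the positive definite kernel $1/\|x-y\|$ against the uniform probability measures on the $i$-th and $j$-th spheres. The Schur product theorem now gives $\sum_{i,j}\phi_{ij}X_{ij}Y_{ij}\ge0$. Since $X-Y$ has zero diagonal and $X_{ij}^2,Y_{ij}^2\le d_id_j$, it follows that

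$$\sum_{i<j}\frac{(X_{ij}-Y_{ij})^2}{t_j-t_i}=\frac12\sum_{i,j}\phi_{ij}(X_{ij}-Y_{ij})^2\le\sum_{i,j}\phi_{ij}d_id_j=2+2\sum_{i<j}\frac{d_id_j}{t_j-t_i}.\tag{2.6}$$

With $a_j=d_1+\cdots+d_j$, Jensen's inequality yields

$$\sum_{i<j}\frac{d_id_j}{t_j-t_i}\le\sum_{i<j}\int_{I_i}\!\int_{I_j}\frac{dt\,ds}{t-s}=\sum_j(a_j\ln a_j-a_{j-1}\ln a_{j-1}-d_j\ln d_j).$$

The last sum equals $-\sum d_j\ln d_j\le\ln n$. Finally,

$$\ln\kappa_*=\tfrac12\operatorname{tr}\big(L(X-Y)\big)=\sum_{i<j}L_{ij}(X_{ij}-Y_{ij}).$$

The Cauchy–Schwarz inequality, together with (2.5) and (2.6), proves the following result.

**THEOREM 2.1.** *Every method of the class* (1.1) *satisfies*

$$\operatorname{exc}(AV)\ge\frac{\ln^2\kappa_*(AV)}{2+2\ln n}.$$

*Equivalently,* (1.3) *holds for all $\eta\ge0$.*

Before constructing examples we record how $\tau$ arises. Put $\rho(h)=\cosh h/(\pi^2\sinh^2h)$ for $h>0$.

**LEMMA 2.3.** (a) *The substitution $s=\ln\min(|\xi|,|\xi'|)$, $h=\big|\ln|\xi/\xi'|\big|$ carries the measure $d\xi\,d\xi'/(4\pi^2(\xi-\xi')^2)$ on $\mathbb R^2$ to $\rho(h)\,ds\,dh$. For $0\le\alpha<1$,*

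$$\int_0^\infty\rho(h)\psi(\alpha h)\,dh=\tau(\alpha)/2.\tag{2.7}$$

(b) *The function $\tau$ is convex, the functions $\tau(\alpha)/\alpha$ and $(1-\alpha)\tau(\alpha)$ are increasing, and*

$$2\alpha^2/\pi^2\le(1-\alpha)\tau(\alpha)\le2/\pi^2.\tag{2.8}$$

PROOF. A point $(s,h)$ has four preimages with $\xi\xi'>0$ and four with $\xi\xi'<0$. The image density is therefore
$$\frac1{\pi^2}\left(\frac1{4\sinh^2(h/2)}+\frac1{4\cosh^2(h/2)}\right)=\rho(h).$$
Integration by parts reduces (2.7) to the classical formula $\int_0^\infty(\sinh\alpha h/\sinh h)\,dh=\frac\pi2\tan\frac{\pi\alpha}2$. Part (b) holds because, on $(0,\pi/2)$, $\tan x$ is increasing and convex, $x\cot x$ decreases from $1$, and $2x/\pi\le\sin x\le x$. ∎

Our examples are truncated power weights, of the kind used for conditional bases since Babenko (1948). For $0<\alpha<1$ let

$$w(t)=\big(\min\{n,\max\{1/n,|\cot(t/2)|\}\}\big)^\alpha,\qquad G=T_n(w)=\left(\frac1{2\pi}\int_{-\pi}^{\pi}e^{i(j-l)t}w(t)\,dt\right)_{j,l=1}^n.\tag{2.9}$$

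This real matrix is the Gram matrix of the functions $w^{1/2}e^{ijt}$ in $L^2(dt/2\pi)$.

First we bound its excess. Let $\Pi$ be the orthogonal projector onto the frequencies $j\le k$, and apply Lemma 2.1(b) to $Q=w^{1/2}\Pi w^{-1/2}$. We have $Q-Q^*=w^{-1/2}(w\Pi-\Pi w)w^{-1/2}$. As $w$ is Lipschitz, the commutator is the integral operator with kernel $(w(t)-w(t'))e^{ik(t-t')}/(1-e^{-i(t-t')})$. Hence

$$q_G(E_k)\le\frac1{4\pi^2}\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}\frac{\psi(\ln w(t)-\ln w(t'))}{|e^{it}-e^{it'}|^2}\,dt\,dt'.$$

The substitution $\xi=\cot(t/2)$ turns $dt\,dt'/|e^{it}-e^{it'}|^2$ into $d\xi\,d\xi'/(\xi-\xi')^2$. By Lemma 2.3 the right-hand side equals

$$\int_0^\infty\rho(h)\int_{-\infty}^\infty\psi(f(s+h)-f(s))\,ds\,dh,\qquad f(s)=\alpha\min\{R,\max\{-R,s\}\}.$$

The increment $f(s+h)-f(s)$ lies in $[0,\alpha h]$, and its integral over $s$ is $2R\alpha h$. Since $\psi(u)/u$ is increasing, the inner integral is at most $2R\psi(\alpha h)$. By (2.7) the excess is at most $\tau(\alpha)R$.

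Next we bound $\kappa_*$. Let $J=\operatorname{diag}((-1)^j)$. The identity $w(t+\pi)=1/w(t)$ and the Cauchy–Schwarz inequality $(x^Ty)^2\le(x^TT_n(1/w)x)(y^TGy)$ give

$$G^{-1}\le T_n(1/w)=JGJ.\tag{2.10}$$

The polynomial $v(z)=\sum_{j=1}^{n-1}\sin(j\pi/n)z^j$ satisfies $\|(1\pm z)v\|^2=(2\pm2\cos(\pi/n))\|v\|^2$. Let $x\in\mathbb R^n$ be the coefficient vector of $(1+z)v$, normalized to length one. Under the probability measure $|\sum x_je^{ijt}|^2dt/2\pi$, the mean of $\tan^2(t/2)$ is then $\tan^2(\pi/(2n))\le4/n^2$. Since $1/w\le(n^{-2}+\tan^2(t/2))^{\alpha/2}$, Jensen's inequality gives

$$x^TT_n(1/w)x\le(5/n^2)^{\alpha/2}\le(3/n)^\alpha.$$

Using (2.3) with $y=Jx$, and (2.10), we obtain the next theorem.

**THEOREM 2.2.** *Let $n\ge3$ and $0<\alpha<1$. Every method for which $V^TA^TAV$ is the matrix* (2.9) *satisfies*

$$\operatorname{exc}(AV)\le\tau(\alpha)\ln n,\qquad\kappa_*(AV)\ge(n/3)^\alpha.$$

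Suppose that $0<\eta^2\le R$ and choose $\alpha$ with $\tau(\alpha)R=\eta^2$. Then $\alpha$ is bounded away from $1$ and $\tau(\alpha)=\alpha^2/2+O(\alpha^4)$, so $\alpha=\eta\sqrt{2/R}\,(1+O(\eta^2/R))$. Theorems 2.1 and 2.2 give $\alpha(R-\ln3)\le\ln M_n(\eta)\le\eta\sqrt{2R+2}$, and we arrive at the following asymptotic formula.

**THEOREM 2.3.** *For $n\ge3$ and $0\le\eta\le\sqrt{\ln n}$,*

$$\ln M_n(\eta)=\eta\sqrt{2\ln n}+O\big((\eta+\eta^3)/\sqrt{\ln n}\big).$$

*In particular, $M_n(\eta)=(1+o(1))\exp(\eta\sqrt{2\ln n})$ if $n\to\infty$ and $\eta=o((\ln n)^{1/6})$.*

## 3. Analysis of the methods with arbitrary excess

We begin with large $\eta$. If $G$ has excess at most $\eta^2$ and is scaled to have unit diagonal, Lemma 2.1(a) gives $\kappa_*^2\le\operatorname{tr}G\operatorname{tr}G^{-1}\le n^2(1+4\eta^2)$.

For a matching example take (2.9) with $\alpha=1-1/(2R)$. Its excess is at most $R^2$ by (2.8). If $z$ is the indicator vector of an interval of indices, then

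$$z^TT_n(1/w)z\le\frac1{2\pi}\int_{-\pi}^\pi\frac{\min\{n^2,\sin^{-2}(t/2)\}}{w(t)}\,dt\le C_1R\tag{3.1}$$

with a constant $C_1\ge1$. Indeed, $n^{1-\alpha}=\sqrt e$, so the integrand is $O(\min\{n,1/|\sin t|\})$.

Let $\mathbf 1$ be the vector of ones. Let $y_j=(-1)^j$ for $1<j<n$ and $y_j=(-1)^j/2$ for $j=1,n$. Then $\mathbf 1^Ty=0$ and $|\mathbf 1^TE_ky|\le1/2$. Also $E_ky$ is the mean of two vectors $Jz$ with $z$ as in (3.1). For $\sigma>0$ define

$$G_1=G+\sigma\mathbf 1\mathbf 1^T,\qquad G_2^{-1}=G_1^{-1}+\sigma yy^T.$$

Since $G_1^{-1}\le G^{-1}$ and $G_2\le G_1$, we obtain from (2.1), (2.10) and (3.1) that

$$\begin{aligned}q_{G_2}(E_k)&\le q_G(E_k)+\sigma(E_k\mathbf 1)^TG^{-1}(E_k\mathbf 1)+\sigma(E_ky)^TG_1(E_ky)\\&\le R^2+2\sigma C_1R+\sigma^2/4\le(\sigma/2+2C_1R)^2.\end{aligned}$$

On the other hand, $\mathbf 1^TG_2^{-1}\mathbf 1=\mathbf 1^TG_1^{-1}\mathbf 1\le1/\sigma$ and $y^TG_2y\le1/\sigma$. By (2.3), $G_2$ has $\kappa_*\ge\sigma(n-1)$. Taking $\sigma=2(\eta-2C_1R)$, when this is positive, we get the following bounds.

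**THEOREM 3.1.** *There is an absolute constant $C_1$ such that, for $n\ge3$ and $\eta\ge0$,*

$$2(n-1)(\eta-2C_1\ln n)\le M_n(\eta)\le n\sqrt{1+4\eta^2}.$$

It remains to find an upper bound between the ranges of Theorems 2.3 and 3.1. There the inequality $\psi(u)\ge u^2/2$ loses too much. We treat circulant matrices first and then reduce the general case to them. Define

$$\gamma(t)=R\,\tau^{-1}(t/R)\qquad(t\ge0).$$

This function is increasing and concave.

**LEMMA 3.1.** *Let $1\le N\le n$ and $\omega=e^{2\pi i/N}$. Let real numbers $u_j$, indexed modulo $N$, satisfy $u_0=0$, $u_{-j}=u_j$ and*

$$\sum_{j\ne l}\frac{\psi(u_j-u_l)}{N^2|\omega^j-\omega^l|^2}\le F\le R^2.\tag{3.2}$$

*Then their mean $m$ is at most $\gamma(2F)+O(\ln R)$.*

PROOF. We may assume $F>0$. We use the inequalities $N|\omega^j-\omega^l|\le2\pi|j-l|$ and $|\omega^j-\omega^l|\le2$. The first, applied to the terms of (3.2) with $l=0$, and the second, applied to all terms, give

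$$\sum_{1\le j\le N/2}\frac{e^{u_j}}{j^2}\le8\pi^2F+4,\qquad\frac1N\sum_je^{m-u_j}\le\frac1{N^2}\sum_{j,l}e^{u_l-u_j}\le1+4F.\tag{3.3}$$

Put $s_0=2\ln R$, $s_1=\ln(N/4)$ and $\ell=s_1-s_0$, so that $\ell\le R$. The first estimate in (3.3) gives $e^m\le N^{-1}\sum e^{u_j}=O(NR^2)$. Therefore

$$m\le\ell+O(\ln R).\tag{3.4}$$

This settles the case $\ell\le0$, so let $\ell>0$.

For $s_0\le s\le s_1$ let $f(s)=u_j$, where $j$ is the integer nearest to $e^s$. These integers satisfy $1\le j<N/2$. By (3.3),

$$\int_{s_0}^{s_1}e^{f(s)-s}ds=O(R^2),\qquad\int_{s_0}^{s_1}e^{m-f(s)+s-s_1}ds=O(R^2).$$

Let $1/R\le h<\ell$. By Jensen's inequality, the mean of $f$ on $[s_0,s_0+h]$ is at most $h/2+O(\ln R)$, and its mean on $[s_1-h,s_1]$ is at least $m-h/2-O(\ln R)$. Thus, for a constant $C_2$,

$$\int_{s_0}^{s_1-h}(f(s+h)-f(s))\,ds\ge h(m-h-C_2\ln R).\tag{3.5}$$

Now consider the pairs $\xi,\xi'$ with moduli in $[e^{s_0},e^{s_1}]$ and with $\big|\ln|\xi/\xi'|\big|\ge1/R$. They satisfy $|\xi-\xi'|\ge R$, so their nearest integers satisfy $|j-l|\le(1+1/R)|\xi-\xi'|$. Each pair $(j,l)$ comes from a set of area at most one. Hence (3.2) and Lemma 2.3(a) give

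$$(1+1/R)^2F\ge\int_{1/R\le h<\ell}\rho(h)\int_{s_0}^{s_1-h}\psi(f(s+h)-f(s))\,ds\,dh.\tag{3.6}$$

For $0<\beta<1$ the function $\nu_\beta(h)=2\rho(h)\psi(\beta h)/\tau(\beta)$ is a probability density by (2.7). We have

$$\pi^2\rho(h)\psi(\beta h)\le2e^{-(1-\beta)h}\left(\frac{1-e^{-\beta h}}{1-e^{-2h}}\right)^2\le2e^{-(1-\beta)h}\min\{1,\beta^2(1+h)^2\}.$$

Use the first term of the minimum when $\beta\ge1/2$ and the second otherwise. With (2.8) this gives a constant $C_3$ such that

$$\nu_\beta(h)\le C_3(1-\beta)e^{-(1-\beta)h/2}.\tag{3.7}$$

Define $a\in(0,1)$ by $\ell\tau(a)=2F$. Since $\ell\le R$ and $\tau(x)/x$ is increasing, $a\ell\le\gamma(2F)$. Set

$$c=14C_3+4,\qquad\beta=a+c/\ell,\qquad\Delta=(1-\beta)\ell.$$

If $\Delta\le c$, then $\ell\le a\ell+2c$, and (3.4) completes the proof. So let $\Delta>c$, which implies $\beta<1$ and $\Delta\le R$. It suffices to show that $m<\beta\ell+(C_2+2)\ln R$.

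Suppose the contrary, and put $h_1=2\ln R/(1-\beta)$. For $1/R\le h\le h_1$ and $h<\ell$, the right-hand side of (3.5) is at least $\beta h(\ell-h)$. By Jensen's inequality, the inner integral in (3.6) is then at least $(\ell-h)\psi(\beta h)$. By (3.7), the density $\nu_\beta$ has mass at most $3C_3/R$ outside $[1/R,h_1]$, and its mean is at most $4C_3/(1-\beta)=4C_3\ell/\Delta$. Consequently

$$(1+1/\Delta)^2\,\ell\tau(a)\ge\tau(\beta)\int_{1/R}^{h_1}(\ell-h)_+\,\nu_\beta(h)\,dh\ge\ell\tau(\beta)(1-7C_3/\Delta).$$

Lemma 2.3(b) gives $\tau(\beta)/\tau(a)\ge(1-a)/(1-\beta)=1+c/\Delta$. Therefore

$$1+3/\Delta\ge(1+c/\Delta)(1-7C_3/\Delta)\ge1+(c-14C_3)/\Delta=1+4/\Delta,$$

a contradiction. ∎

The reduction to circulants uses convexity along the geodesics of the positive definite cone (see Bhatia (2007)), in the manner of Cartan's fixed point theorem.

**LEMMA 3.2.** *Let $H$ be a real positive definite matrix of order $N\le n$ with $F=N^{-1}\sum_{k=1}^Nq_H(E_k)\le R^2$. Let $Y$ be real and positive semidefinite, with all diagonal entries at least $\delta/N>0$. Then*

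$$\ln\operatorname{tr}(HY)\ge\ln\delta+\frac1N\ln\det H-\gamma(2F)-O(\ln R).$$

PROOF. We first show that

$$\ln(\mathbf 1^TH\mathbf 1/N)\ge\frac1N\ln\det H-\gamma(2F)-O(\ln R).\tag{3.8}$$

We may assume $\det H=1$. With $U=\operatorname{diag}(1,\omega,\ldots,\omega^{N-1})$ we have

$$E_k=\frac kNI+\sum_{r=1}^{N-1}\frac{1-\omega^{-rk}}{N(1-\omega^{-r})}U^r.$$

The form $q_H$ is positive semidefinite and vanishes at $I$, so the first term may be dropped. Averaging over $k$ and using the orthogonality of the characters $k\mapsto\omega^{-rk}$, $0\le r<N$, we get

$$F\ge\Phi(H):=\sum_{r=1}^{N-1}\frac{q_H(U^r)}{N^2|1-\omega^r|^2}.$$

Let $\mathcal C$ be the set of real positive definite $H'$ with

$$\det H'=1,\qquad\mathbf 1^TH'\mathbf 1\le\mathbf 1^TH\mathbf 1,\qquad\Phi(H')\le F.$$

It contains $H$. The trace has compact sublevel sets in $\mathcal C$, so it attains its minimum there.

The minimizer is unique. To see this, join two distinct members $H_0,H_1$ of $\mathcal C$ by $H_t=W^Te^{t\Lambda}W$, with $W$ nonsingular and $\Lambda\ne0$ real diagonal. Then $\det H_t=1$, and the functions

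$$\mathbf 1^TH_t\mathbf 1=\sum_a(W\mathbf 1)_a^2e^{t\Lambda_a},\qquad\operatorname{tr}(Z^*H_tZH_t^{-1})=\sum_{a,b}|(WZW^{-1})_{ab}|^2e^{t(\Lambda_a-\Lambda_b)}$$

are convex in $t$. Hence $H_{1/2}\in\mathcal C$. Since $\operatorname{tr}H_t$ is strictly convex, $H_0$ and $H_1$ cannot both be minimizers.

The cyclic shift fixes $\mathbf 1$, and conjugation by it multiplies $U$ by a number of modulus one. This conjugation therefore preserves $\mathcal C$ and the trace, so the minimizer $H'$ is a real symmetric circulant. Write its eigenvalue at $U^j\mathbf 1$ as $\mu e^{u_j}$, where $\mu=\mathbf 1^TH'\mathbf 1/N$. Then $u_0=0$, $u_{-j}=u_j$, and the mean of the $u_j$ is $-\ln\mu$. Moreover $q_{H'}(U^r)=\sum_j(e^{u_{j+r}-u_j}-1)$, so $\Phi(H')$ is the sum in (3.2). Lemma 3.1 now gives (3.8).

For a real vector $y$ with nonzero entries, apply (3.8) to $DHD$ with $D=\operatorname{diag}(y)$. Since $q_{DHD}=q_H$, we find

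$$\ln(y^THy)\ge\frac1N\sum_i\ln(Ny_i^2)+\frac1N\ln\det H-\gamma(2F)-O(\ln R).$$

Take expectations with $y$ centred Gaussian of covariance $Y$. The expectation of the left-hand side is at most $\ln\operatorname{tr}(HY)$, and $\mathrm E\ln y_i^2$ differs from $\ln Y_{ii}$ by an absolute constant. ∎

We can now prove the upper bound in (1.4). Let $\tau(\alpha)R=\eta^2$. If $\eta\ge R$, then $1-\alpha\le1/R$ by (2.8), so $n^\alpha\ge n/e$ and Theorem 3.1 suffices.

Assume then that $\eta<R$. Let $G$ have excess at most $\eta^2$ and $\kappa(G)=\kappa_*^2$. Take $X,Y$ from Lemma 2.2, with common diagonal $(d_i)$. We shall split the spectrum of $G$ at a level $\lambda$ and apply Lemma 3.2 to both parts on the same set of indices.

By Theorem 3.1, $\ln\kappa(G)=O(R)$. The entries $g_{ii}$ are therefore covered by $O(R)$ intervals of the form $[\lambda,e\lambda]$. For one such interval the corresponding $d_i$ have sum at least $c_1/R$, with a constant $c_1>0$. Arrange these $d_i$ in decreasing order. As $\sum_{N\le n}1/N\le2R$, there is an $N$ for which the $N$-th of them is at least $c_1/(2R^2N)$. We thus have a set $S=\{i_1<\cdots<i_N\}$ with

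$$\lambda\le g_{ii}\le e\lambda,\qquad d_i\ge\frac{c_1}{2R^2N}\qquad(i\in S).\tag{3.9}$$

Applying the maximum to eigenvalues, define

$$K_+=\max(G,\lambda),\qquad K_-=\max(G^{-1},1/\lambda),\qquad H_\pm=((K_\pm)_S)^{-1}.$$

Each difference $|u_a-u_b|$ in (2.2) is the sum of the corresponding differences for $K_+$ and $K_-$. Since $\psi$ is superadditive on $[0,\infty)$, we have $q_{K_+}(E_k)+q_{K_-}(E_k)\le q_G(E_k)$. By Lemma 2.1(c) and the invariance of $q$ under inversion, the numbers $F_\pm=N^{-1}\sum_kq_{H_\pm}(E_k)$ satisfy

$$F_++F_-\le\eta^2.\tag{3.10}$$

For positive definite $K$ one has $x_S^T(K_S)^{-1}x_S\le x^TK^{-1}x$. Indeed, the right-hand side is the maximum of $2z^Tx-z^TKz$, and the left-hand side is its maximum over $z$ supported on $S$. Hence

$$\operatorname{tr}(H_+X_S)\le\operatorname{tr}(G^{-1}X)=1/\lambda_{\max},\qquad\operatorname{tr}(H_-Y_S)\le\operatorname{tr}(GY)=\lambda_{\min}.$$

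Next, $K_+\le G+\lambda I$ and $K_-\le G^{-1}+\lambda^{-1}I$. By (3.9) and Lemma 2.1(a), their diagonal entries on $S$ are at most $4\lambda$ and $(2+4\eta^2)/\lambda$, respectively. Hadamard's inequality gives

$$(\det H_+)^{1/N}\ge\frac1{4\lambda},\qquad(\det H_-)^{1/N}\ge\frac\lambda{2+4R^2}.$$

Lemma 3.2, applied to $(H_+,X_S)$ and to $(H_-,Y_S)$ with $\delta=c_1/(2R^2)$, now yields

$$\ln(\lambda_{\max}/\lambda)\le\gamma(2F_+)+O(\ln R),\qquad\ln(\lambda/\lambda_{\min})\le\gamma(2F_-)+O(\ln R).$$

Adding these and using (3.10) and the concavity of $\gamma$, we conclude that

$$\ln\kappa_*\le\gamma(\eta^2)+O(\ln R)=\alpha R+O(\ln R).$$

This is the upper bound in (1.4).

The lower bound follows from the examples. If $0<\eta\le4C_1R$, then $1+\eta=O(R)$ and Theorem 2.2 gives $M_n(\eta)\ge n^\alpha/3$. If $\eta>4C_1R$, Theorem 3.1 gives $M_n(\eta)\ge(n-1)\eta$. Since $M_n(0)=1$, we have proved the main result.

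**THEOREM 3.2.** *There is an absolute constant $C$ with the following property. Let $n\ge3$ and $\eta\ge0$, and let $\alpha\in[0,1)$ solve $\alpha\tan(\pi\alpha/2)=\pi\eta^2/\ln n$. Then*

$$(\ln n)^{-C}(1+\eta)n^\alpha\le M_n(\eta)\le(\ln n)^C(1+\eta)n^\alpha.$$

To state this as a lower bound for the error, fix $\alpha\in(0,1)$. Suppose that $\kappa_*\ge n^\alpha$ and that the excess is $\tau(\beta)R$ with $\beta\le\alpha$. Theorem 3.2 gives $(\alpha-\beta)R=O_\alpha(\ln R)$, so the excess is at least $\tau(\alpha)R-O_\alpha(\ln R)$. Conversely, for large $n$, Theorem 2.2 with the exponent $\alpha R/(R-\ln3)$ gives a method with $\kappa_*\ge n^\alpha$ and excess at most $\tau(\alpha)R+O_\alpha(1)$.

**THEOREM 3.3.** *Fix $0<\alpha<1$. As $n\to\infty$, the infimum of the excess over the methods* (1.1) *with $\kappa_*(AV)\ge n^\alpha$ is*

$$\frac\alpha\pi\tan\left(\frac{\pi\alpha}2\right)\ln n+O_\alpha(\ln\ln n).$$

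Residual perturbations propagate through the matrices $A^TQ_{n,k+1}A^{-T}=V^{-T}E_kV^T$ (Galantai (1991)). These have the form (1.2) with $B=V$, so all the theorems hold for the residual with $V$ in place of $AV$. We have not determined the best powers of $\ln n$ in Theorem 3.2.
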